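# A local section theorem in W-spaces and a sharp bound for the minimax gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact Hausdorff space and let $f(x,y)$ be lower semicontinuous in $x$. The section theorem of Xu and Liu, like König's minimax theorem, requires all finite intersections of sublevel sets of the functions $f(\cdot,y)$ to be connected. We extend both theorems. If $f$ is upper semicontinuous and quasi-concave in $y$, and $Y$ is a Hadamard space or a convex set in a Hausdorff topological vector space, then only intersections with mutually close parameters $y$ matter. Even these need not be connected. If $Y$ is a Hadamard space of radius $R$, and raising the level by $\kappa s^2$ connects the intersections with parameters in any ball of small radius $s$, then the minimax gap is at most $\kappa R^2$. This bound is attained. We also show that the local principle can fail when $Y$ contains a closed geodesic.

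*Mathematics Subject Classification:* 49J35, 54D05, 53C22.
*Key words and phrases:* connected set, W-space, section theorem, minimax gap, Hadamard space.

## 1. Introduction

Connectedness replaced convexity in minimax theory through the work of Wu [19], Tuy [18], Stachó [17] and Kindler and Trost [9]. König [11] proved the minimax equality for compact $X$ and connected $Y$ when finite intersections of sublevel sets in $X$, and arbitrary intersections of superlevel sets in $Y$, are connected. His function is lower semicontinuous in $x$, and either upper semicontinuous in $y$ or jointly lower semicontinuous. Xu and Liu [20] extended a theorem of Joó [7] by a section theorem of the same type. Abstract and unified versions are due to Kindler [8], Simons [16], Oettli and Schläger [12], Horvath [6] and Greco and Horvath [5]. Geodesic versions of Sion's theorem are in [21] and [10].

To our knowledge, the hypotheses of these theorems always involve level sets whose parameters may be far apart. Ricceri avoids this when $Y$ is an interval [14], or when each $f(\cdot,y)$ has a unique minimum point [15]. His results are of a different kind, and we do not claim to contain them.

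Here we show that the hypothesis on intersections is local as soon as $Y$ carries a suitable strongly convex function. Theorem 2.1 contains the theorems of Xu–Liu and König, and asks for connectedness only near certain caps of the superlevel sets. Theorem 2.2 assumes neither connected sublevel sets nor continuity in $y$, and allows an error of second order. From it we obtain a local section theorem and a sharp estimate of the minimax gap. We also localize the hypothesis on the superlevel sets, and determine the compact oriented surfaces with strictly convex boundary on which the exact case of Theorem 2.2 holds.

Claim 1 below, and the induction in Claim 2, adapt the classical level set method of [17], [9], [11], [20]. The new points are the relative form of that induction and the passage from small caps to the whole space. The latter is modelled on the bump method of Andreotti and Grauert [1] and resembles layer stripping in integral geometry [13].

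We use the following notions. The empty set counts as connected, and $\mathcal F(B)$ denotes the family of nonempty finite subsets of $B$.

**Definition** ([3]). A *W-space* is a Hausdorff space $Y$ together with connected sets $C_A\supset A$, $A\in\mathcal F(Y)$. A set $S$ is *convex* if $C_{\{u,v\}}\subset S$ for all $u,v\in S$. A function $g$ is *quasi-concave* if $g\ge\min\{g(u),g(v)\}$ on each $C_{\{u,v\}}$.

In a vector space, $C_A$ is the convex hull. In a geodesic space we fix a shortest path for each pair of points and let $C_A$ be the union of those joining points of $A$.

**Definition.** A *gauge* on a metric W-space $(Y,d)$ is a function $\varphi:Y\to[0,\infty)$ with infimum $0$ such that the sets $\{\varphi<r\}$ are convex and, for every nonempty convex $S$, some $p\in Y$ satisfies
$$d(p,y)^2\le\varphi(y)-\inf_S\varphi\qquad\forall y\in S.\tag{1.1}$$

## 2. Two section theorems

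Throughout, $X$ is a nonempty compact Hausdorff space, $Y$ is a nonempty topological space, and $f:X\times Y\to\mathbb R$ is lower semicontinuous (l.s.c.) in $x$. Put
$$c_0=\sup_y\min_x f(x,y),\qquad c^*=\min_x\sup_y f(x,y),$$
and assume $c_0<\infty$. For $B\subset Y$ let
$$M_B^t=\{x: f(x,y)\le t\ \ \forall y\in B\},\qquad S_x^t=\{y:f(x,y)>t\}.$$
We write $M_y^t$ for $M^t_{\{y\}}$. This set is nonempty when $t\ge c_0$. A *section at level $c$* is a point $x_0\in M_Y^c$, so that $\{x_0\}\times Y\subset\{f\le c\}$. By compactness, for $B\ne\emptyset$ and open $G\subset X$,
$$M_B^t\subset G\ \Longrightarrow\ M_A^{t'}\subset G\ \text{ for some }A\in\mathcal F(B),\ t'>t.\tag{2.1}$$

Call $P\subset Y$ *$c$-linked* if for all $u,v\in P$ and $t>c$ there are $t'>c$ and a connected set $I$ with $u,v\in I\subset P$ such that
$$M_y^{t'}\subset M_u^t\cup M_v^t\qquad\forall y\in I.$$
If $Y$ is a W-space and $f$ is quasi-concave in $y$, every convex set is $c$-linked for every $c$.

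Call $f$ *$c$-connected over* $V\subset Y$ if for each $t>c$ there is $t'>c$ such that, for all $A\in\mathcal F(V)$, the set $M_A^{t'}$ lies in a connected subset of $M_A^t$.

Given a function $\varphi$ on $Y$, write $Y_r=\{\varphi<r\}$.

**Theorem 2.1.** *Let $c\ge c_0$ be real and let $\varphi:Y\to\mathbb R$. Suppose that*

(i) *every $Y_r$ is $c$-linked;*

(ii) *$f$ is l.s.c. in $x$;*

(iii) *$f$ is upper semicontinuous (u.s.c.) in $y$, or l.s.c. on $X\times Y$;*

(iv) *whenever $S_x^c\neq\emptyset$, there are $r\in\mathbb R$ and a closed set $V\subset Y$ such that $\emptyset\ne S_x^c\cap Y_r\subset\operatorname{int}V$ and $f$ is $c$-connected over $V$.*

*Then there is a section at level $c$.*

*Proof.* In the first three claims, $P=P'\cup P''$ is any $c$-linked set, $P'$ and $P''$ are closed in $P$, and $B=P'\cap P''$.

*Claim 1.* $M_B^c=M_{P'}^c\cup M_{P''}^c$.

The right side is contained in the left. If $x$ is not in the right side, there are $u\in P'$, $v\in P''$ and $t>c$ with $x\notin M_u^t\cup M_v^t$. Then $f(x,\cdot)>c$ on a connected set $I\subset P$ containing $u$ and $v$. This set must meet $B$, so $x\notin M_B^c$.

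*Claim 2.* If $M^c_{P'}\ne\emptyset$ and $f$ is $c$-connected over $P''$, then $M^c_{P''}\ne\emptyset$.

Otherwise $M_A^c=\emptyset$ for some $A\in\mathcal F(P'')$. Choose $A$ with $|A|$ minimal and, subject to this, with $|A\setminus B|$ minimal. We have $|A|\ge2$ because $c\ge c_0$, and $A\not\subset B$ because $M_B^c\neq\emptyset$. Pick $u\in A\setminus B$ and $v\in A\setminus\{u\}$, and put $A'=A\setminus\{u,v\}$. By (2.1), for some $t>c$ the closed sets
$$U=M^t_{A'\cup\{u\}},\qquad W=M^t_{A'\cup\{v\}}$$
are disjoint. Take $I$ and $t'\in(c,t]$ as in the definition of a $c$-linked set, and let $J=I\cap P''$.

For $y\in J$ we have $M^{t'}_{A'\cup\{y\}}\subset U\cup W$. By $c$-connectedness there is $t''>c$ such that each set $N_y=M^{t''}_{A'\cup\{y\}}$, $y\in J$, lies entirely in $U$ or entirely in $W$. Also $N_y\supset M^c_{A'\cup\{y\}}\ne\emptyset$, by the minimality of $|A|$. Hence
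$$J_u=\{y\in J:N_y\subset U\},\qquad J_v=\{y\in J:N_y\subset W\}$$
partition $J$, with $u\in J_u$ and $v\in J_v$.

Both parts are closed in $J$. Suppose first that $f$ is u.s.c. in $y$. A point of $M^c_{A'\cup\{y\}}$ then belongs to $N_z$ for all $z\in J$ near $y$, so both parts are open in $J$. Suppose instead that $f$ is jointly l.s.c. Then $J_u$ is the projection of the closed set
$$\{(x,y)\in (U\cap M^c_{A'})\times J: f(x,y)\le c\}$$
along a compact factor, and similarly for $J_v$.

Let $y\in I\cap B$. The set $A''=A'\cup\{v,y\}$ has at most $|A|$ elements, and fewer elements outside $B$ than $A$ has. So $M^c_{A''}$ is nonempty. It is contained in $N_y\cap W$, whence $y\in J_v$.

Thus $J_u$ misses $P'$, and $I$ is the disjoint union of the nonempty relatively closed sets $J_u$ and $J_v\cup(I\cap P')$. This contradicts the connectedness of $I$.

*Claim 3.* Under the assumptions of Claim 2, $M_P^c\ne\emptyset$.

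This is now clear if $P'$ or $P''$ is empty. Otherwise $B\neq\emptyset$, since $P$ is connected. If $M_P^c=\emptyset$, the nonempty compact sets $M^c_{P'}$ and $M^c_{P''}$ have disjoint open neighbourhoods $G'$ and $G''$. By Claim 1 and (2.1), $M_A^t\subset G'\cup G''$ for some $A\in\mathcal F(B)$ and $t>c$. But $M_A^c$ meets both $G'$ and $G''$ and lies in a connected subset of $M_A^t$, which is impossible.

To finish, suppose that there is no section at level $c$. Then (iv) provides $r(x)$ and $V(x)$ for every $x$. The open sets $X\setminus M^c_{Y_{r(x)}}$ are totally ordered by inclusion and cover $X$. So $M_P^c=\emptyset$ for some $P=Y_{r(x_1)}$. Put
$$P'=P\setminus\operatorname{int}V(x_1),\qquad P''=P\cap V(x_1).$$
Then $x_1\in M^c_{P'}$, and Claim 3 gives a contradiction. ∎

*Remark.* The choice $\varphi=0$, $V=Y$ gives the theorems of König and of Xu and Liu. In this case $P'=\emptyset$, so the Hausdorff property of $X$ is not used.

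Indeed, their hypotheses provide levels $\lambda>c$, arbitrarily close to $c$, at which the finite intersections of sublevel sets and all intersections of superlevel sets are connected. The level sets may be strict or not. Given $t>c$, take $c<t'<\lambda<t$. A connected intersection at level $\lambda$ lies between $M_A^{t'}$ and $M_A^t$, which gives (iv). For (i), let $I$ be the intersection of the superlevel sets at level $\lambda$ of all $f(x,\cdot)$ with $x\notin M_u^t\cup M_v^t$, or $I=Y$ if there is no such $x$.

If instead $\varphi$ is a gauge and $f$ is quasi-concave in $y$, then (1.1) shows that (iv) holds as soon as $f$ is $c$-connected over some neighbourhood of each point.

In the next theorem $D(p,s)$ is the closed ball of radius $s$ about $p$.

**Theorem 2.2.** *Let $Y$ be a metric W-space with a gauge $\varphi$, and let $f$ be l.s.c. in $x$ and quasi-concave in $y$. Let $c\ge c_0$ and $\kappa\ge0$ be real. Suppose that*

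(v) *for every $p\in Y$ and every $t\in\{c+\kappa r:r\ge0\}$ there are arbitrarily small $s>0$ such that, for all $A\in\mathcal F(D(p,s))$, each component of $M_A^{t+\kappa s^2}$ that meets $M_A^t$ also meets $M_{D(p,s)}^{t+\kappa s^2}$.*

*Then $M_{Y_r}^{c+\kappa r}\neq\emptyset$ for every $r>0$. In particular, there is a section at level $c$ if $\kappa=0$, and one at level $c+\kappa R^2$ if $\varphi\le R^2$.*

*Proof.* Let $T=\{r>0:M_{Y_r}^{c+\kappa r}\ne\emptyset\}$. Taking $A=\{p\}$ in (v), we see that
$$M_{D(p,s)}^{t+\kappa s^2}\ne\emptyset\tag{2.2}$$
for the radii $s$ given there.

*Claim 4.* $T$ contains arbitrarily small numbers.

By (1.1) with $S=Y$, there is $p$ with $Y_{s^2}\subset D(p,s)$ for all $s>0$. Apply (2.2) with $t=c$.

*Claim 5.* If $r\in T$, then $r+s^2\in T$ for arbitrarily small $s>0$.

Put $t=c+\kappa r$ and choose $x_1\in M^t_{Y_r}$. The set $S=S^t_{x_1}$ is convex and misses $Y_r$. If it is empty, the claim is clear. Otherwise (1.1) gives $p$ with
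$$d(p,y)^2\le\varphi(y)-r\qquad\forall y\in S.\tag{2.3}$$
Take $s$ from (v), and put $t'=t+\kappa s^2$ and
$$P=Y_{r+s^2},\qquad P'=\{y\in P:d(p,y)\ge s\},\qquad P''=P\cap D(p,s).$$
By (2.3), $S$ misses $P'$, so $x_1\in M^t_{P'}$. By (2.2), $M^{t'}_{P''}\neq\emptyset$. We must show that $M_P^{t'}\ne\emptyset$. We may assume that $P'$ and $P''$ are nonempty, and then so is $B=P'\cap P''$.

If $M_P^{t'}=\emptyset$, separate $M^{t'}_{P'}$ and $M^{t'}_{P''}$ by open sets $G'$ and $G''$. The convex set $P$ is $t'$-linked, and Claim 1 uses nothing more. Hence (2.1) gives $A\in\mathcal F(B)$ with $M_A^{t'}\subset G'\cup G''$. The component of $x_1$ in $M_A^{t'}$ lies in $G'$. Since $x_1\in M_A^t$, condition (v) says that this component meets $M^{t'}_{D(p,s)}\subset G''$, a contradiction.

*Claim 6.* $T=(0,\infty)$.

Given $r>0$, let $\rho=\sup(T\cap(0,r])$, which is positive by Claim 4. The compact sets $M^{c+\kappa\rho}_{Y_{r'}}$, $r'<\rho$, are nonempty and nested. So $\rho\in T$, and Claim 5 forces $\rho=r$.

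The last two assertions of the theorem follow by compactness, on letting $r\to\infty$ and $r\downarrow R^2$ respectively. ∎

*Remark.* Gauges arise from the standard quadratic growth argument. Let $Y$ be a complete geodesic space, let $\inf\varphi=0$, and suppose that along each chosen path $\gamma:[0,1]\to Y$ from $u$ to $v$, run at constant speed,
$$\varphi(\gamma(\lambda))\le(1-\lambda)\varphi(u)+\lambda\varphi(v)-\lambda(1-\lambda)d(u,v)^2.\tag{2.4}$$
Then $\varphi$ is a gauge. Its sublevel sets are clearly convex. By (2.4) with $\lambda=\frac12$, a minimizing sequence $(p_n)$ of $\varphi$ in a convex set $S$ is Cauchy, with limit $p$, say. Applying (2.4) to $p_n$ and $y\in S$ and letting $n\to\infty$ gives $(1-\lambda)d(p,y)^2\le\varphi(y)-\inf_S\varphi$ for $0<\lambda<1$. This yields (1.1).

In a Hadamard (complete CAT(0)) space, such as a closed convex subset of a Hilbert space, (2.4) holds for $\varphi=d(o,\cdot)^2$ with any $o\in Y$. On a compact connected Riemannian manifold with strictly convex boundary, it holds for any smooth function with positive definite Hessian, after scaling and adding a constant.

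## 3. Some applications

### I) A local section problem

**Theorem 3.1.** *Let $Y$ be a convex subset of a Hausdorff topological vector space, or a metric W-space with a gauge. Let $f$ be l.s.c. in $x$, and u.s.c. and quasi-concave in $y$, and let $c>c_0$. If each point of $Y$ has a neighbourhood $V$ such that $M_A^c$ is connected for all $A\in\mathcal F(V)$, then there is a section at level $c$.*

*Proof.* Suppose that $Y$ has a gauge. Given $p$, choose $x_1$ with $f(x_1,p)<c$. For small $s$ we have $x_1\in M^c_{D(p,s)}$ and $D(p,s)\subset V$. So (v) holds with $\kappa=0$, and Theorem 2.2 applies.

In the linear case, every polytope $K\subset Y$ is a Hadamard space for a Euclidean metric. Thus $M_K^c\ne\emptyset$ for all such $K$, and compactness gives $M_Y^c\ne\emptyset$. ∎

*Remark.* Xu and Liu use the strict sets $\bigcap_{y\in A}\{f(\cdot,y)<t\}$. If these are connected for all $t>c$, then so is $M_A^c$: separate two complementary closed pieces by open sets and apply (2.1). Hence on the spaces above their condition (iv) is needed only for $A$ inside the members of an open cover.

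This is a strict weakening. Let $X$ be the unit circle in $\mathbb R^2$, $Y=\mathbb R^n$, and $f(x,y)=\max\{0,x_1y_1-1\}$, where the subscripts denote coordinates. Over any ball of radius less than $1$, the sublevel sets at a level $t>0=c_0$ are nested arcs or the whole circle. Yet for $A=\{\pm ae_1\}$ with $a>1+t$ their intersection is disconnected.

*Remark.* Condition (v) also covers sublevel sets with many components. Let $X$ be a closed manifold, let $f$ and $d_xf$ be jointly continuous, and let $c$ be a regular value of every $f(\cdot,y)$. Then (v) holds with $\kappa=0$.

To see this, fix $p$. Choose $\varepsilon>0$ and a smooth vector field along which $f(\cdot,p)$ has negative derivative on the band $|f(\cdot,p)-c|\le\varepsilon$. For $y$ in a small ball $D$ about $p$, the function $f(\cdot,y)$ also decreases along the field in this band, and $|f(\cdot,y)-f(\cdot,p)|<\varepsilon$. For $A\in\mathcal F(D)$, the flow therefore carries each point of $M_A^c$, within $M_A^c$, to the set $\{f(\cdot,p)\le c-\varepsilon\}\subset M_D^c$.

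### II) Some minimax problems

Let $\delta(V,t)\in[0,\infty]$ be the infimum of those $\eta\ge0$ for which every $M_A^t$, $A\in\mathcal F(V)$, lies in a connected subset of $M_A^{t+\eta}$. For metric $Y$ put
$$k(f)=\sup_{p\in Y}\ \sup_{t>c_0}\ \liminf_{s\downarrow0}\frac{\delta(D(p,s),t)}{s^2}.$$
The hypotheses of Xu and Liu imply $\delta(Y,t)=0$ for all $t>c_0$.

**Theorem 3.2.** *Let $f$ be l.s.c. in $x$, and u.s.c. and quasi-concave in $y$.*

(a) *If $Y$ is a Hadamard space, $Y=D(o,R)$ for some $o\in Y$, and $k(f)<\infty$, then*
$$\min_x\sup_y f-\sup_y\min_x f\le k(f)R^2.$$

(b) *If $Y$ is any Hadamard space or any convex subset of a normed space, and $k(f)=0$, then $c^*=c_0$.*

(c) *For all $\kappa,R>0$, equality holds in (a), with $k(f)=\kappa$, for a continuous function on the product of a circle and a Euclidean disc of radius $R$.*

*Proof.* Let $Y$ be a Hadamard space, $\varphi=d(o,\cdot)^2$, $c>c_0$ and $\kappa>k(f)$. Given $p$ and $t\ge c$, upper semicontinuity gives a point $x_1\in M^t_{D(p,s)}$ for all small $s$. For arbitrarily small $s$ we also have $\delta(D(p,s),t)<\kappa s^2$. For such $s$ and $A\in\mathcal F(D(p,s))$, the whole of $M_A^t$ lies in the component of $x_1$ in $M_A^{t+\kappa s^2}$. So (v) holds.

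Theorem 2.2 now gives (a). If $k(f)=0$, we let $\kappa\downarrow0$ and $c\downarrow c_0$ to get $M^{c_0}_{Y_r}\ne\emptyset$ for every $r$, and hence $M_Y^{c_0}\neq\emptyset$. In a normed space, apply this argument to each polytope in $Y$ with a Euclidean metric, using levels above the original $c_0$. The lower limits remain zero, because all norms on a finite-dimensional space are equivalent. Compactness completes (b).

For (c), let $X$ be the unit circle, $Y=\{y\in\mathbb R^2:|y|\le R\}$, and
$$f(x,y)=\kappa\,(\max\{0,\langle x,y\rangle\})^2.$$
This function is quasi-concave in $y$, with $c_0=0$ and $c^*=\kappa R^2$. By (a) it suffices to prove $\delta(D(p,s),t)\le\kappa s^2$ for $t>0$, and we may take $\kappa=1$.

For $A\in\mathcal F(D(p,s))$ put $A^*=\{a\in A:|a|^2>t+s^2\}$. Then
$$M_A^t\subset M^t_{A^*}\subset M_A^{t+s^2}.$$
If $A^*=\emptyset$, the middle set is $X$. Otherwise each $a\in A^*$ satisfies $|a-p|\le s<|a|$, so $\langle p,a\rangle>0$. With $e=p/|p|$ we get $\langle e,a\rangle^2\ge|a|^2-s^2>t$. Thus all the open arcs $\{x:\langle x,a\rangle>\sqrt t\}$, $a\in A^*$, contain $e$ and omit $-e$. The complement $M^t_{A^*}$ of their union is therefore connected. ∎

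So an error $o(s^2)$ in local connectedness is harmless, while an error $O(s^2)$ is not.

When $f$ is quasi-convex in $x$, one can instead localize the hypothesis on the superlevel sets, which is condition (i) of [20]. Put $N_Z^t=\{y:f(x,y)\ge t\ \ \forall x\in Z\}$.

**Theorem 3.3.** *Let $X$ be a compact convex subset of a Hausdorff locally convex space and $Y$ a topological space. Let $f$ be l.s.c. and quasi-convex in $x$, and u.s.c. in $y$. If each point of $X$ has a neighbourhood $U$ such that $N_Z^t$ is connected for all nonempty $Z\subset U$ and all $t>c_0$, then $c^*=c_0$.*

*Proof.* Suppose that $c^*>c_0$. By Zorn's lemma there is a minimal closed convex set $P\subset X$ meeting every $M_y^{c_0}$. Thus $N_P^t=\emptyset$ for $t>c_0$. Let $e$ be an extreme point of $P$. Choose $y_1$, a number $a>c_0$, and a neighbourhood $U$ of $e$ as in the hypothesis, with $f(\cdot,y_1)>a$ on $U$.

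By Choquet's lemma [4], the open slices containing $e$ form a neighbourhood base of $e$ in $P$. So there are a continuous linear functional $\ell$ and $b<\ell(e)$ with $P''=P\cap\{\ell\ge b\}\subset U$. Then $y_1\in N^a_{P''}$, so $P''\ne P$. Hence $P'=P\cap\{\ell\le b\}$ and $B=P'\cap P''$ are nonempty.

As $e\notin P'$, minimality shows that $P'$ misses some $M_{y_2}^{c_0}$. Therefore $y_2\in N^t_{P'}$ for some $t\in(c_0,a]$. The sets $N^t_{P'}$ and $N^t_{P''}$ are closed, nonempty and disjoint. Their union is $N_B^t$, because a convex set $\{x\in P:f(x,y)<t\}$ that meets both $P'$ and $P''$ meets $B$. This contradicts the connectedness of $N_B^t$. ∎

### III) Closed geodesics

The gauge cannot simply be omitted from Theorems 2.2 and 3.1. Say that a metric W-space $Y$ has the *local section property* if, for every compact Hausdorff $X$, every $f$ that is l.s.c. in $x$ and quasi-concave in $y$, and every real $c\ge c_0$, condition (v) with $\kappa=0$ implies a section at level $c$.

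**Theorem 3.4.** *Let $Y$ be a compact connected oriented Riemannian surface with smooth, strictly convex boundary. Then $Y$ has the local section property if and only if it contains no closed geodesic.*

*Proof.* Such a surface without closed geodesics carries a smooth function with positive definite Hessian. This is a theorem of Betelu, Gulliver and Littman [2]; see [13, Lemma 2.2]. So $Y$ has a gauge, and Theorem 2.2 applies.

Conversely, let $\gamma:X\to Y$ be a closed geodesic of unit speed, where $X=\mathbb R/L\mathbb Z$ has the arc distance $|x-\sigma|$. Choose $0<\rho<L/16$ so that every subarc of length at most $8\rho$ is the unique shortest path between its ends. Put $b(\tau)=\min\{1,\max\{0,2-\tau/\rho\}\}$ and
$$f(x,y)=\max\big(\{0\}\cup\{b(|x-\sigma|):\gamma(\sigma)=y\}\big).$$
Then $f$ is continuous in $x$. Each set $\{y:f(x,y)\ge t\}$ is empty, all of $Y$, or a closed subarc of $\gamma$ of length at most $4\rho$. So $f$ is u.s.c. and quasi-concave in $y$. Also $c^*=1$, since $f(x,\gamma(x))=1$.

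Fix $c\in[0,1)$ and put $a=(2-c)\rho\in(\rho,2\rho]$. For $B\subset Y$, the complement of $M_B^c$ is the union of the arcs $(\sigma-a,\sigma+a)$ with $\sigma\in\gamma^{-1}(B)$.

Let $V\subset Y$ have diameter less than $\rho$. Two points of $\gamma^{-1}(V)$ at distance at most $8\rho$ are at distance less than $\rho$. It follows that $\sigma+3\rho\in M_V^c$ for every $\sigma\in\gamma^{-1}(V)$. In particular $M_V^c\ne\emptyset$, and so $c_0=0$.

Let $A\in\mathcal F(V)$ and let $K$ be a component of $M_A^c$. If $K=X$, it meets $M_V^c$. Otherwise $K$ is a closed arc, possibly a point, which begins at $\sigma+a$ for some $\sigma\in\gamma^{-1}(A)$. A deleted arc meeting $[\sigma+a,\sigma+3\rho]$ would have its centre within $5\rho$ of $\sigma$, hence within less than $\rho$. It would then contain $\sigma+a$, which is impossible. So $K$ contains $\sigma+3\rho\in M_V^c$.

Thus (v) holds with $\kappa=0$, although there is no section at level $c$. ∎

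*Remark.* The construction works in any dimension. If $\gamma$ is simple, every point of $Y$ has a neighbourhood $V$ with $\gamma^{-1}(V)$ of diameter less than $\rho$. The deleted arcs then have a common point. So $f$ satisfies conditions (i)–(iii) of Xu and Liu, and satisfies their condition (iv) locally, while $c^*-c_0=1$.

This applies to a closed hemisphere and its equator. On every smaller spherical cap the negative of the height has positive definite Hessian, so Theorems 2.2 and 3.1 hold there.
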